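\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\id{\mathrm{id}}
\def\wt{\widetilde}
\def\wh{\widehat}

\begin{document}

\title{The Exact Cost of an Unknown Transformation\\ in the Estimation of the Error Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Lambda(Y)=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$, and suppose that the increasing function $\Lambda$, the regression function $m$ and the error density $f$ are all nonparametric. The covariates may be continuous, discrete or mixed. We construct an asymptotically normal estimator of $f(t)$ whose variance is $G(t)$ times that of the kernel estimator based on the true errors. The factor $G(t)$ is the expected number of visits of an explicit Markov chain to its starting point. We prove that no estimator achieves a smaller factor, and we find the exact asymptotic minimax integrated risk. Under our conditions, the unknown transformation costs nothing if and only if the law of $m(X)$ has no atom.
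\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y$ is real, $X$ takes values in an arbitrary measurable space, and
\begin{equation}\label{model}
\Lambda(Y)=m(X)+\varepsilon ,
\end{equation}
with $\varepsilon$ independent of $X$. The increasing homeomorphism $\Lambda$ of $\R$, the function $m$ and the density $f$ of $\varepsilon$ are unknown. We ask how well $f$ can be estimated, compared with an oracle who sees the errors.

When $\Lambda$ is the identity, Efromovich (2005) showed that the oracle can be matched, down to the constant of Pinsker (1980). Pointwise results for that model are given by Plancade (2009) and Samb (2011). When $\Lambda$ belongs to a parametric family, as in Box and Cox (1964) and Linton, Sperlich and Van Keilegom (2008), Samb, Heuchenne and Van Keilegom (2011) proved that a kernel estimator based on residuals has the limit law of the oracle's. For unrestricted $\Lambda$ the problem is of another kind. A narrow bump of $f$ can then be imitated by a bump of $\Lambda'$, since the conditional density of $Y$ is $f(\Lambda(y)-m(x))\Lambda'(y)$.

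We determine exactly how much this confounding costs. Define a Markov chain on $\R$ as follows. From the state $e$, draw $X$ from its marginal law and put $z=m(X)+e$. Then draw the next state from the law of $\varepsilon$ given $\Lambda(Y)=z$. Let $G(t)$ be the expected number of visits to the point $t$, the initial one included, when the chain starts at $t$. Our results say that, for estimating $f$ near $t$,
\begin{center}
\emph{$n$ observations from (\ref{model}) are worth exactly $n/G(t)$ observed errors.}
\end{center}
We prove this for the pointwise variance and for the minimax integrated squared error. The lower bounds hold for every law of $X$. The upper bounds cover every design in which $m(X)$ has an absolutely continuous part, as well as some purely discrete designs, provided that the conditional distribution function can be estimated at a moderate rate. One has $G\equiv1$ when $m(X)$ has no atom, and $G>1$ everywhere otherwise. A control group, or a flat piece of the regression function, is therefore enough to destroy the oracle property.

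Earlier work on nonparametric transformations includes Horowitz (1996) and Chen (2002) for linear $m$, and Chiappori, Komunjer and Kristensen (2015) and Kloodt (2020) for nonparametric $m$. These authors use a continuous covariate to estimate $\Lambda$, and in Horowitz's case the error distribution function, at rate $n^{-1/2}$. That discrete designs can leave a periodic ambiguity in $\Lambda$ goes back to Levine (1970) and Ridder (1990). We know of no earlier efficiency bound or sharp constant for the error density in (\ref{model}).

Several of our tools are borrowed. The chain is a two-component Gibbs sampler (Liu, Wong and Kong, 1994), and its operator is of the type iterated by Breiman and Friedman (1985). The link between Green functions and flows of least energy is classical (Lyons and Peres, 2016, Chapter 2). Choosing weights by minimizing a risk bound follows Donoho (1994) and Hirshberg and Wager (2021), and the local form of Pinsker's problem follows Golubev (1991). One lemma solves a small divisor equation as in Moser (1990); see Johnstone and Raimondo (2004) for small divisors in deconvolution.

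Section 2 defines the estimator and lists the assumptions. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 concludes, and Section 6 contains the proofs.

\section{Definitions and assumptions}

\subsection{Construction of the estimator}

Model (\ref{model}) does not determine the location and scale of $\varepsilon$. We fix them through two trimmed means. Let $w_0,w_1$ be $C^\infty$ probability densities supported in $(1/4,1/2)$ and $(1/2,3/4)$. For an integer $\beta\ge2$ and a constant $L\ge1$, let $\mathcal F$ be the set of positive $C^\beta$ densities $f$, with distribution function $F$, such that
\begin{equation}\label{class}
\max_{0\le i\le\beta}\|f^{(i)}\|_\infty\le L,\qquad \inf\frac{f}{F(1-F)}\ge\frac1L,\qquad \int_0^1F^{-1}(p)w_j(p)\,dp=j\quad(j=0,1).
\end{equation}
For $f\in\mathcal F$ and a compactly supported function $\xi$, put $c_1=\int e\xi(e)de$, $c_0=\int\xi-c_1$ and
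$$
\Pi_F\xi(e)=-\int_{-\infty}^e\{\xi-c_0w_0(F)f-c_1w_1(F)f\}.
$$
Integration by parts shows that $\Pi_F\xi$ has compact support and integral zero, and that
\begin{equation}\label{Pi}
\int(\Pi_F\xi)\,h'=\int\xi h\qquad\text{whenever}\quad\int h\,w_j(F)f=0\quad(j=0,1).
\end{equation}
Fix $t\in\R$, a kernel $K$ and a bandwidth $b$. Write $K_b(e)=b^{-1}K((e-t)/b)$ and $f_b(t)=\int K_bf$. Thus $f_b(t)$ is the mean of the oracle estimator $n^{-1}\sum_iK_b(\varepsilon_i)$.

The first step uses the last $n_0=\lceil n/\log n\rceil$ observations. From them we compute an estimator $\wh H(y|x)$ of $\prob(Y\le y|X=x)$ with accuracy $n_0^{-\rho}$, see (A4). The functions $F(\Lambda(y)-m(x))$ allowed by the model form a separable set for the supremum norm. In a fixed dense sequence we select the first element within $2n_0^{-\rho}$ of $\wh H$, or the first element if none qualifies. This gives a preliminary fit $(\wt F,\wt\Lambda,\wt m)$ with $\wt f\in\mathcal F$.

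The second step uses the other $N=n-n_0$ observations. Put $\wt m_i=\wt m(X_i)$, $\wt\varepsilon_i=\wt\Lambda(Y_i)-\wt m_i$, and
$$
I_n=\wt F^{-1}\Big[\tfrac1{\log n},1-\tfrac1{\log n}\Big],\qquad \wt\varphi=\Pi_{\wt F}(-K_b'\wt f),\qquad \delta=n^{-2\rho/(2\beta+3)},\qquad \ell_n=e^{\sqrt{\log n}}.
$$
Consider absolutely continuous functions $V_1,\dots,V_N$ that vanish outside $I_n$, have square integrable derivatives, and satisfy
\begin{equation}\label{balance}
\sum_{i=1}^NV_i(z-\wt m_i)=0\qquad\text{for all }z.
\end{equation}
Let $\xi_i$ be the primitive of $V_i'/\wt f$ with $\int\xi_i\wt f=0$, and let $\overline V=N^{-1}\sum_iV_i$. We choose the $V_i$ that minimize the strictly convex and coercive quadratic criterion
$$
J(V)=\frac1N\sum_{i=1}^N\Big\{\int\xi_i^2\wt f+\frac{b^2}{\ell_n^2}\|V_i'\|_2^2\Big\}+n\ell_n^2\delta^{2\beta}\|\overline V-\wt\varphi\|_2^2 ,
$$
and we call the minimum $\wh J$. The estimator is
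\begin{equation}\label{est}
\wh f(t)=\int K_b\wt f+\frac1N\sum_{i=1}^N\xi_i(\wt\varepsilon_i).
\end{equation}
Constraint (\ref{balance}) removes the first order effect of the error in $\wt\Lambda$. The first term of $J$ measures the variance, and the other two control the bias.

\subsection{Notations}

Fix a density $f_o$, with distribution function $F_o$. Let $U=m(X)$ have law $\nu$, let $Z=\Lambda(Y)$, and put $g(z)=\int f_o(z-u)d\nu(u)$. Define
$$
Qa(z)=\frac1{g(z)}\int a(z-u)f_o(z-u)\,d\nu(u),\qquad Pa(e)=\int Qa(e+u)\,d\nu(u).
$$
When $f=f_o$ we have $Qa(Z)=\E[a(\varepsilon)|Z]$, and $P$ is the transition kernel of the chain described in the introduction. Let
$$
p_r(t)=P^r(t,\{t\}),\qquad G(t)=\sum_{r\ge0}p_r(t)\in[1,\infty],\qquad \sigma^2=f_o(t)\,G(t)\int K^2 .
$$
We also need the truncated quantities $a_l=\sum_{r<l}P^rK_b$ and $\sigma_l^2=f_o(t)\sum_{r<l}p_r(t)\int K^2$. We write $\langle a,a'\rangle=\int aa'f_o$. Local minimax risks are taken over
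$$
\mathcal N_n=\{(f,\Lambda):\ f\in\mathcal F,\ \|f-f_o\|_\infty\le1/\log n,\ \Lambda\text{ arbitrary}\},
$$
with $m$ and the law of $X$ held fixed. The estimator (\ref{est}) uses neither of these, nor $f_o$.

\subsection{Technical assumptions}

\noindent{\bf(A1)} The density $f_o$ belongs to $\mathcal F$, and both inequalities in (\ref{class}) are strict for it. For some $C$, $f_o(e')\le C\exp(-|e'-e|/C)f_o(e)$ whenever $e$ lies between $0$ and $e'$.

\medskip\noindent{\bf(A2)} The function $m$ belongs to a known class that is separable for the supremum norm. Its members are measurable, bounded by $L$, and vanish at a given point $x_*$.

\medskip\noindent{\bf(A3)} The kernel $K$ is $C^\beta$, has compact support and integrates to one. Moreover $b\to0$ and $nb^{2\beta+1}\to\infty$.

\medskip\noindent{\bf(A4)} For some $\rho$ with $\frac14\big(\frac{2\beta+3}{2\beta+1}\big)^2<\rho\le\frac12$, the probability that
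$$\sup_{x,y}|\wh H(y|x)-F(\Lambda(y)-m(x))|>n_0^{-\rho}$$
decreases faster than every power of $n_0$, uniformly over $\mathcal N_n$.

\medskip\noindent{\bf(A5)} Let $U_0,U_1,\dots$ be independent with law $\nu$. For some $k\ge2$ and $0<\tau<1/2$, with positive probability, $U_1>U_0$ and
$$
\inf_{q\in\mathbb N,\,q\ge1}\ q^\tau\max_{2\le j\le k}\operatorname{dist}\Big(q\,\frac{U_j-U_0}{U_1-U_0},\mathbb Z\Big)>0 .
$$

After standardization, and for $L$ large, (A1) holds for every positive log-concave density with $\beta$ bounded continuous derivatives. This includes the normal, logistic and extreme value laws. No smoothness of $\Lambda$ is required.

If $X$ takes finitely many values, empirical distribution functions give any $\rho<1/2$ in (A4). Suppose instead that $X$ has a density bounded away from zero and infinity on $[0,1]^d$, and that $m$ is $\alpha$-H\"older with $\alpha\le\beta+1$. Then $x\mapsto F(\Lambda(y)-m(x))$ is $\alpha$-H\"older uniformly in $y$, and the usual local polynomial bounds give any $\rho<\alpha/(2\alpha+d)$. Mixed covariates are treated cell by cell. In particular, the case $d=1$, $\alpha=4$ of Samb, Heuchenne and Van Keilegom (2011) is covered with $\beta=3$. For very smooth errors, $\alpha>d/2$ suffices.

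Assumption (A5) keeps $\nu$ away from lattice laws. Take $k=4$ and $1/3<\tau<1/2$. Since $\sum q^{-3\tau}<\infty$, the Borel--Cantelli lemma shows that the displayed condition holds for Lebesgue almost every point of $\R^5$. Hence (A5) holds \emph{whenever $\nu$ has a nonzero absolutely continuous part}. It also holds when $\nu$ has five atoms whose positions lie outside a null set.

\section{Asymptotic results}

We begin with a linear representation of the estimator.

\begin{thm}\label{rep}
Assume {\rm(A1)--(A5)} and $f=f_o$. Then $G(t)<\infty$, and for every $l\ge1$,
$$
\wh f(t)-f_b(t)=\frac1n\sum_{i=1}^n\{a_l(\varepsilon_i)-Qa_l(Z_i)\}+R_{n,l},\qquad \limsup_{n\to\infty}nb\,\E R_{n,l}^2\le\sigma^2-\sigma_l^2 .
$$
\end{thm}

The last bound tends to zero as $l\to\infty$. If $\nu$ has no atom, it already vanishes for $l=1$, and $b\operatorname{Var}QK_b(Z)\to0$. In that case $\wh f(t)$ differs from the oracle estimator by $o_\prob((nb)^{-1/2})$. In general we have the following limit law.

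\begin{thm}\label{clt}
Assume {\rm(A1)--(A5)} and $f=f_o$. Then $b\wh J\to\sigma^2$ in probability, and
$$
\sqrt{nb}\,\big(\wh f(t)-f_b(t)\big)\stackrel d\to N\Big(0,\ f_o(t)\,G(t)\int K^2\Big).
$$
\end{thm}

The centering is that of the oracle. It can be replaced by $f(t)$ if $f$ is $C^q$ and $K$ has order $q$ for some $q>\beta$, and $nb^{2q+1}\to0$. Then $\wh f(t)\pm1.96(\wh J/n)^{1/2}$ is an asymptotic 95\% confidence interval. The next result shows that the factor $G(t)$ belongs to the problem and not to our estimator.

\begin{thm}\label{lam}
Assume {\rm(A1)--(A3)}. For every law of $X$ and every sequence of estimators $T_n$,
$$
\liminf_{n\to\infty}\ \sup_{\mathcal N_n}\ nb\,\E\big(T_n-f_b(t)\big)^2\ \ge\ f_o(t)\,G(t)\int K^2 ,
$$
including when $G(t)=\infty$. If {\rm(A4)} and {\rm(A5)} also hold, the supremum for $T_n=\wh f(t)$ converges to the right hand side.
\end{thm}

Our last theorem concerns $f$ itself and involves no kernel. Let $\mathcal T$ be a compact interval of positive length, and $\mathcal T_n$ its neighborhood of radius $1/\log n$. For an integer $s>\beta$ and $D>0$, put
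$$
\mathcal S_n=\Big\{(f,\Lambda)\in\mathcal N_n:\int_{\mathcal T_n}\{(f-f_o)^{(s)}\}^2\le D\Big\},\qquad
\mathcal R_n=\inf_{T_n}\sup_{\mathcal S_n}\E\int_{\mathcal T}(T_n-f)^2 .
$$

\begin{thm}\label{pinsker}
Assume {\rm(A1), (A2), (A4), (A5)}, and let $f_o$ be $C^s$. Then
$$
\lim_{n\to\infty}n^{\frac{2s}{2s+1}}\mathcal R_n=\{(2s+1)D\}^{\frac1{2s+1}}\Big\{\frac{s}{\pi(s+1)}\int_{\mathcal T}f_o(t)G(t)\,dt\Big\}^{\frac{2s}{2s+1}}<\infty .
$$
Estimators of the form (\ref{est}) come arbitrarily close to this constant. Without {\rm(A4)} and {\rm(A5)}, the same expression, possibly infinite, is a lower bound for the limit inferior.
\end{thm}

With $G$ replaced by one, this is Pinsker's constant for observed errors.

\section{Examples}

\noindent{\bf No atom.} If $\nu$ has no atom, then $p_r(t)=0$ for $r\ge1$ by (\ref{shift}) below, and $G\equiv1$. All the oracle constants are attained, although $\Lambda$ is completely unknown.

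\medskip\noindent{\bf At least one atom.} For every $\nu$, the definition of $P$ gives
$$
p_1(t)=f_o(t)\sum_u\frac{\nu\{u\}^2}{g(t+u)},\qquad p_r(t)\ge p_1(t)^r .
$$
Hence any atom forces $G(t)\ge1/(1-p_1(t))>1$ at every $t$. By Theorems \ref{lam} and \ref{pinsker}, no estimator then matches the oracle, even if $m$ is known.

\medskip\noindent{\bf A control group.} Suppose that $\nu$ has a single atom, of mass $\lambda$ at $0$. This is the case when a fraction $\lambda$ of the units is untreated and the effect on the others varies continuously. Then $P(e,\{t\})=0$ for $e\ne t$, so $p_r=p_1^r$ and
$$
G(t)=\frac{1}{1-\lambda^2f_o(t)/g(t)} .
$$
As $g\ge\lambda f_o$, this is at most $1/(1-\lambda)$. That value is approached when few treated units have $Z$ near $t$. The controls then contribute almost nothing to the estimation of $f(t)$.

\medskip\noindent{\bf An infinite factor.} Suppose that $\nu$ has finite support. The chain then moves by bounded steps on a copy of $\mathbb Z^r$, where $r$ is the rank of the group generated by the differences of the atoms. It is reversible with respect to $f_o$ by Lemma \ref{op}. By (A1), the sums of $f_o$ along the first coordinate are bounded. For $r\le3$, the function $\{1-\log(1+|(n_2,\dots,n_r)|)/\log R\}_+$ therefore belongs to $\ell^2(f_o)$ and has Dirichlet energy $O(1/\log R)$. So the chain is recurrent, and $G=\infty$. This shows that some condition like (A5) is needed.

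\section{Conclusions}

The effect of an unknown transformation on the estimation of the error density is summarized by one function $G$. It multiplies the pointwise variance, and it enters Pinsker's constant through $\int f_oG$. The oracle property known for parametric transformations survives precisely when the regression function takes no value with positive probability.

We have not tried to find the weakest smoothness of $m$ in (A4), and (A5) is only shown to be sufficient. The estimator assumes $\beta$, $L$ and $\rho$ known, and its first step was chosen for ease of analysis rather than of computation. Practical versions, and tests of normality based on them, are left for further work.

\section{Proofs}

We derive the theorems from six lemmas, which are proved afterwards and do not use the theorems. Throughout, $\Omega$ is the event on which the preliminary fit is uniformly within $\eta=3n_0^{-\rho}$ of the true conditional distribution function. By (A4), $\prob(\Omega^c)$ decreases faster than every power of $n$.

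A family of functions $a$, depending on $b$, is called \emph{regular} if the supports lie in a fixed compact set and
$$
\|a^{(i)}\|_\infty\le Cb^{-i-1/2}\quad(-1\le i\le\beta),\qquad\|a^{(i)}\|_2\le Cb^{-i}\quad(0\le i\le\beta),
$$
where $a^{(-1)}(e)=\int_{-\infty}^ea$. An example is $\sqrt b\,K_b$. By Lemma \ref{op}, $\sqrt b\,a_l$ is regular for each $l$. Since $(1-P)a_l=K_b-P^lK_b$, the same lemma gives
\begin{equation}\label{al}
b\langle K_b,a_l\rangle\to\sigma_l^2,\qquad b\langle a_l,(1-P)a_l\rangle\to2\sigma_l^2-\sigma_{2l}^2\le\sigma_l^2 .
\end{equation}
We use the van Trees inequality (Gill and Levit, 1995). For a smooth model with information matrix $\mathcal I(\vartheta)$, a smooth compactly supported prior with information matrix $\mathcal I_0$, and a $C^1$ real function $\psi$, it states that
\begin{equation}\label{vt}
\E(T-\psi(\vartheta))^2\ge(\E\nabla\psi)^t\{\E\mathcal I(\vartheta)+\mathcal I_0\}^{-1}\E\nabla\psi .
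\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{rep}.}
Lemma \ref{flow} gives $G(t)<\infty$. Put
$$
T_n=\sqrt{nb}\Big(\wh f(t)-\int K_bf_o\Big),\qquad S_n=\sqrt{b/n}\sum_{i=1}^n\{a_l(\varepsilon_i)-Qa_l(Z_i)\}.
$$
By Lemma \ref{risk}, $\E T_n\to0$ and $\limsup\E T_n^2\le\sigma^2$. Apply Lemma \ref{local} to $a_\vartheta=\vartheta\sqrt b\,a_l$, at $\vartheta=x/\sqrt n$ with $0<x\le1$. As Lemma \ref{risk}(a) is uniform over $\mathcal N_n$,
$$
\E_\vartheta T_n=\sqrt{nb}\int K_b(f_\vartheta-f_o)+o(1)=x\sigma_l^2+o(1).
$$
The likelihood ratio of the sample is $\prod_i(1+\zeta_i)$, where the $\zeta_i$ are i.i.d.\ and centered, and $\sum_i\zeta_i=xS_n+o(1)$ in $L^2$. Moreover,
$$
\E\Big\{\prod_i(1+\zeta_i)-1-\sum_i\zeta_i\Big\}^2=(1+\E\zeta_1^2)^n-1-n\E\zeta_1^2\le Cx^4+o(1).
$$
By the Cauchy--Schwarz inequality, $\E_\vartheta T_n=x\E T_nS_n+O(x^2)+o(1)$. Letting $n\to\infty$ and then $x\to0$ gives $\E T_nS_n\to\sigma_l^2$. With (\ref{al}), we obtain $\limsup\E(T_n-S_n)^2\le\sigma^2-2\sigma_l^2+\sigma_l^2$. \hfill$\Box$

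\medskip\noindent{\bf Proof of Theorem \ref{clt}.}
The summands of $S_n$ are centered and bounded by $C_l(nb)^{-1/2}$. So $S_n$ converges in law to $N(0,2\sigma_l^2-\sigma_{2l}^2)$ by Lindeberg's theorem. Letting $l\to\infty$ in Theorem \ref{rep} gives the limit law of $T_n$. By Fatou's lemma and Lemma \ref{risk}(b), $\liminf\E(b\wh J1_\Omega)\ge\liminf\E T_n^2\ge\sigma^2$. Together with Lemma \ref{risk}(c), this gives $\E\{|b\wh J-\sigma^2|1_\Omega\}\to0$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{lam}.}
Use Lemma \ref{local} with $a_\vartheta=\vartheta\sqrt b\,a_l$, and a prior on $|\vartheta|\le x/\sqrt n$ with $\mathcal I_0=Cn/x^2$. By (\ref{al}), $\mathcal I(\vartheta)\le n(\sigma_l^2+o(1))$, and $\int K_bf_\vartheta$ has derivative $b^{-1/2}(\sigma_l^2+o(1))$. By (\ref{vt}), the limit inferior is at least $\sigma_l^4/(\sigma_l^2+Cx^{-2})$. Let $x\to\infty$ and then $l\to\infty$. The upper bound follows from Lemma \ref{risk}(b) and (c). \hfill$\Box$

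\medskip\noindent{\bf Proof of Theorem \ref{pinsker}.}
For $0<\Gamma<\infty$, define $b=b(\Gamma)$ by
\begin{equation}\label{bG}
nb^{2s+1}D=\frac\Gamma\pi\int_0^1x^s(1-x^s)\,dx,\qquad\text{and put}\qquad r_n(\Gamma)=\frac{\Gamma}{\pi nb}\int_0^1(1-x^s)\,dx .
\end{equation}
The claim is that $\mathcal R_n\sim r_n(\Gamma)$ for $\Gamma=\int_{\mathcal T}f_oG$. These bandwidths satisfy (A3), because $s>\beta$.

\smallskip\emph{Upper bound.} Here $\Gamma<\infty$ by Lemma \ref{flow}. Let $\epsilon>0$. There is a compactly supported $C^\infty$ kernel $K$, with vanishing moments of orders $1,\dots,s$, whose Fourier transform $K^*$ satisfies
$$
|1-K^*(x)|\le(1+\epsilon)|x|^s,\qquad\int K^2\le\frac{1+\epsilon}\pi\int_0^1(1-x^s)^2dx .
$$
To find it, approximate $(1-|x|^s)_+$ in $L^2$, from above, by a smooth even function of compact support that is at most one and equals one near zero. Its inverse transform is a Schwartz function. Truncate this smoothly far out, and restore the moments of orders $0,\dots,s$ by a smooth compactly supported correction. The total change $\Delta$ has $\|\Delta\|_2$ and $\int|v|^s|\Delta(v)|dv$ as small as we please, and $|\Delta^*(x)|\le|x|^s\int|v|^s|\Delta(v)|dv$.

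By Taylor's formula, $f_b(t)-f(t)=b^s\int K_1(v)f^{(s)}(t+bv)dv$. Here $K_1$ is integrable with compact support, $\int K_1=0$ and $|K_1^*|\le1+\epsilon$. The contribution of $f_o^{(s)}$ is $o(b^s)$. Plancherel's identity, applied to $(f-f_o)^{(s)}1_{\mathcal T_n}$, gives
$$
\int_{\mathcal T}(f_b-f)^2\le\{(1+\epsilon)^2D+o(1)\}b^{2s}\qquad\text{on }\mathcal S_n .
$$
By Lemma \ref{risk} and Fatou's lemma, $\E\int_{\mathcal T}(\wh f-f_b)^2\le(\Gamma\int K^2+o(1))/(nb)$, and the expected cross term is $o(b^{2s})$. With $b$ as in (\ref{bG}), the risk is at most $\{(1+\epsilon)^2+o(1)\}r_n(\Gamma)$.

\smallskip\emph{Lower bound.} Fix $l\ge1$ and $0<\epsilon<1/2$. Let $R=\sum_{r<l}\binom{2r}{r}4^{-r}P^r$, a partial sum of the series for $(1-P)^{-1/2}$. Then $R(1-P)R\le1$ on $L^2(f_o)$. Also $R^2(t,\{t\})\uparrow G(t)$ as $l\to\infty$. Put $\Gamma_l=\int_{\mathcal T}f_o(t)R^2(t,\{t\})dt$ and $b=b((1+\epsilon)\Gamma_l)$.

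Take a smooth function $0\le\chi\le1$ that equals one within distance $2Ll+1$ of $\mathcal T$ and is supported in some interval $(-M,M)$. Let $\phi_j$ run through the functions $M^{-1/2}\cos(\omega_je)$ and $M^{-1/2}\sin(\omega_je)$ with $\omega_j\in(\pi/M)\mathbb N$ and $\epsilon\le b\omega_j\le1-\epsilon$. There are $O(1/b)$ of them, and they are orthonormal on $[-M,M]$. Set
$$
\alpha_j=R(\chi f_o^{-1/2}\phi_j),\qquad a_\vartheta=\sum_j\vartheta_j\alpha_j .
$$
By orthogonality, the Cauchy--Schwarz inequality and Lemma \ref{op}, the family $\{a_v:|v|=1\}$ is regular, even with $s$ in place of $\beta$. It satisfies $\langle a_v,(1-P)a_v\rangle\le1$.

We claim that, for continuous $w$, and boundedly for $t$ within distance one of $\mathcal T$,
\begin{equation}\label{wiener}
b\sum_jw(b\omega_j)f_o(t)^2\alpha_j(t)^2\to\frac1\pi f_o(t)R^2(t,\{t\})\int_\epsilon^{1-\epsilon}w .
\end{equation}
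Let $\mu(de)=f_o(e)^{-1/2}R(t,de)$. The two values $\alpha_j(t)^2$ with frequency $\omega$ add up to $M^{-1}\iint\cos(\omega(e-e'))\mu(de)\mu(de')$. We have $|e-e'|<2M$, so averaging over $\omega$ removes in the limit all pairs with $e\ne e'$. What remains is $\sum_e\mu\{e\}^2$, which equals $R^2(t,\{t\})/f_o(t)$ by Lemma \ref{op}(iv). This proves (\ref{wiener}).

Let $\vartheta_j=\lambda_j\zeta_j$, where $\lambda_j^2=n^{-1}\{(b\omega_j)^{-s}-1\}$. The $\zeta_j$ are i.i.d.\ with mean zero, variance one, and a smooth compactly supported density of Fisher information at most $1+\epsilon$. Then $|\vartheta|\le Cb^s$, so Lemma \ref{local} applies and gives $\mathcal I(\vartheta)\le n(1+o(1))$ as a quadratic form. Apply (\ref{vt}) to $f_\vartheta(t)$, integrate over $t$, and use (\ref{wiener}). The Bayes risk is at least
\begin{equation}\label{bayes}
\sum_j\frac{\int_{\mathcal T}f_o^2\alpha_j^2+o(1)}{n(1+o(1))+(1+\epsilon)\lambda_j^{-2}}\ \ge\ \frac{1+o(1)}{1+\epsilon}\,\frac{\Gamma_l}{\pi nb}\int_\epsilon^{1-\epsilon}(1-x^s)\,dx .
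\end{equation}

It remains to show that the prior concentrates on $\mathcal S_n$. In formula (\ref{ftheta}), the function $A_\vartheta$ and its first $s$ derivatives are $O(b^{1/2})$, while $A_\vartheta^{(s+1)}=-a_\vartheta^{(s)}+o(1)$ is bounded in $L^2$. Hence, for any fixed small neighborhood $\mathcal T'$ of $\mathcal T$,
$$
\int_{\mathcal T_n}\{(f_\vartheta-f_o)^{(s)}\}^2\le\int_{\mathcal T'}\{f_oa_\vartheta^{(s)}\}^2+o(1).
$$
The last integral is a quadratic form in $O(1/b)$ variables $\zeta_j$, with operator norm $O(n^{-1}b^{-2s})=O(b)$. Its variance is therefore $O(b)$. By (\ref{shift}), $\alpha_j^{(s)}=\pm\omega_j^s\{\alpha_{j'}+O(b)\}$, where $j\mapsto j'$ permutes the two indices of each frequency. By (\ref{wiener}) and (\ref{bG}), the mean of the form thus has a limit smaller than $D$ if $\mathcal T'$ is small enough. So $\mathcal S_n$ has prior probability $1-o(1)$.

All the $f_\vartheta$ lie in a ball of $L^2(\mathcal T)$ with radius $Cb^s$. Projecting an estimator onto this ball decreases its loss and makes it $O(b^{2s})$. Thus the Bayes risk is at most $\mathcal R_n+o(b^{2s})$. Letting $\epsilon\to0$ and $l\to\infty$ in (\ref{bayes}) completes the proof. \hfill$\Box$

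\begin{lem}\label{op}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item[(i)] On $L^2(f_o)$, $P$ is self-adjoint and $0\le P\le1$. Under $f_o$, $\E\{a(\varepsilon)-Qa(Z)\}^2=\langle a,(1-P)a\rangle$.
\item[(ii)] The operators $P$ and $Q$ map regular families to regular families.
\item[(iii)] For every $r\ge0$, $b\langle K_b,P^rK_b\rangle\to f_o(t)p_r(t)\int K^2$.
\item[(iv)] For all $r$, $e$ and $t$, $f_o(t)P^r(t,\{e\})=f_o(e)P^r(e,\{t\})$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} Part (i) follows from $\langle a,Pa'\rangle=\E[Qa(Z)Qa'(Z)]$. With $U,U'$ independent of law $\nu$,
$$
Pa(e)=\E\Big[a(e+U-U')\frac{f_o(e+U-U')}{g(e+U)}\Big].
$$
By iteration,
\begin{equation}\label{shift}
P^ra(e)=\E[M_r(e)\,a(e+\Sigma_r)] .
\end{equation}
Here $\Sigma_r$ is a sum of $r$ independent copies of $U-U'$, so that $|\Sigma_r|\le2Lr$. The random function $M_r$ has $\beta$ derivatives, bounded on compact sets by nonrandom constants. The operator $Q$ has the same form. Bounded shifts, averages and multiplication by such functions preserve regularity (for $i=-1$, integrate by parts). This gives (ii). Next,
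$$
b\langle K_b,P^rK_b\rangle=\E\int K(v)K(v+\Sigma_r/b)\,(f_oM_r)(t+bv)\,dv\to f_o(t)\,\E[M_r(t)1_{\{\Sigma_r=0\}}]\int K^2
$$
by dominated convergence, which is (iii). Finally, $f_o(t)P(t,\{e\})=f_o(t)f_o(e)\E[1_{\{t+U=e+U'\}}/g(t+U)]$ is symmetric in $(t,e)$. In particular $P(\cdot,\{e\})$ vanishes outside a countable set. Thus $P^{r+1}(t,\{e\})=\sum_{e'}P^r(t,\{e'\})P(e',\{e\})$, and (iv) follows by reversing paths. \hfill$\Box$

\begin{lem}\label{local}
Assume {\rm(A1)} and {\rm(A2)}, let $b\to0$, and fix a transformation $\Lambda_o$. Let $\vartheta\mapsto a_\vartheta$ be linear on a Euclidean space, whose dimension may depend on $n$, with $\{a_v:|v|=1\}$ regular. Let $\vartheta$ range over a centered ball of radius $o(b^{1/2}\min\{b^\beta,1/\log n\})$. For large $n$ there is a family $(f_\vartheta,\Lambda_\vartheta)\in\mathcal N_n$, equal to $(f_o,\Lambda_o)$ at $0$, whose likelihood ratio $\mathcal L_\vartheta$ for one observation tends to one uniformly. Moreover, uniformly in $\vartheta$ and $|v|=1$,
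$$
\partial_v\log\mathcal L_\vartheta=a_v(\varepsilon)-Qa_v(Z)+o(1)\ \text{ in }L^2(\prob_0),\qquad
\partial_vf_\vartheta=f_oa_v+o(1)\ \text{ in }L^2(\R).
$$
Here $Z=\Lambda_o(Y)$ and $\varepsilon=Z-m(X)$.
\end{lem}

\noindent{\bf Proof.} Let $\chi$ be smooth with compact support, and equal to one on an interval containing the supports of all $a_v$, $Qa_v$ and $w_j(F_o)$. Put
$$
A_\vartheta=-\chi\,\{a_\vartheta^{(-1)}+c_\vartheta\},\qquad B_\vartheta=-\chi\,(Qa_\vartheta)^{(-1)},
$$
where $c_\vartheta$ is the affine function for which $\int A_\vartheta w_j(F_o)f_o=0$, $j=0,1$. Both functions are linear in $\vartheta$ and are $O(|\vartheta|b^{1/2})$. The same bound holds for $A_\vartheta'+a_\vartheta$ and $B_\vartheta'+Qa_\vartheta$, and for each of their derivatives. Hence $A_\vartheta$ and $B_\vartheta$ tend to zero in $C^{\beta+1}$.

Let $\Lambda_\vartheta=(\id+B_\vartheta)\circ\Lambda_o$ and $F_\vartheta^{-1}=(\id+A_\vartheta)\circ F_o^{-1}$, so that
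\begin{equation}\label{ftheta}
f_\vartheta=\frac{f_o}{1+A_\vartheta'}\circ(\id+A_\vartheta)^{-1}.
\end{equation}
The trimmed means are unchanged, the strict inequalities in (\ref{class}) persist, and $\|f_\vartheta-f_o\|_\infty=O(|\vartheta|b^{-1/2})$. So the family lies in $\mathcal N_n$.

Under $\vartheta$, the density of $Z$ at $z$ given $U=u$ is $f_o(e)\{1+B_\vartheta'(z)\}/\{1+A_\vartheta'(e)\}$, where $e+A_\vartheta(e)=z+B_\vartheta(z)-u$. We have $e-(z-u)=o(b)$, and nothing is perturbed outside a compact set. Thus $\mathcal L_\vartheta\to1$ uniformly. Differentiation gives
$$
\partial_v\log\mathcal L_\vartheta=\frac{B_v'(z)}{1+B_\vartheta'(z)}-\frac{A_v'(e)}{1+A_\vartheta'(e)}
+\Big\{\frac{f_o'}{f_o}-\frac{A_\vartheta''}{1+A_\vartheta'}\Big\}(e)\,\frac{B_v(z)-A_v(e)}{1+A_\vartheta'(e)} .
$$
The last term is $O(b^{1/2})$. Replacing $A_v'(e)$ by $A_v'(z-u)$ costs $o(b)\|A_v''\|_2=o(1)$ in $L^2$. This proves the first expansion. The second follows in the same way from $\partial_vf_\vartheta=-\{f_\vartheta\cdot A_v\circ(\id+A_\vartheta)^{-1}\}'$. \hfill$\Box$

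\medskip
For $\mathbf u=(u_0,\dots,u_k)\in[-L,L]^{k+1}$ with $u_1>u_0$, put
$$
d_j=u_j-u_0,\qquad z_{qj}=\exp(2\pi\mathrm i\,qd_j/d_1),\qquad\Delta_q^2=\sum_{j=2}^k|1-z_{qj}|^2 .
$$
Let $\mathcal U$ be the set of $\mathbf u$ with $d_1\ge c$ and $\Delta_q\ge cq^{-\tau}$ for all $q\ge1$. By (A5), we can fix $c>0$ so that $\nu^{\otimes(k+1)}(\mathcal U)>0$. We write $\|\theta\|_-=\sup\{|\int\theta\phi|:\|\phi\|_2+\|\phi'\|_2\le1\}$.

\begin{lem}\label{dec}
Assume {\rm(A1), (A2)} and {\rm(A5)}. Let $\varphi$ be $C^2$, with $\int\varphi=0$ and support in a compact interval $I\supset[-4L,4L]$. For $\mathbf u\in\mathcal U$ we can write
$$\varphi=\sum_{j=1}^k\{\theta_j-\theta_j(\cdot+d_j)\},$$
where $\theta_j$ depends measurably on $\mathbf u$, and $\theta_j$ and $\theta_j(\cdot+d_j)$ vanish outside $I$. For all $0<\kappa\le1$,
\begin{gather}
\int\frac{\theta_j^2+\theta_j(\cdot+d_j)^2}{f_o}\le C\Big(\kappa^{-2}\int\frac{\varphi^2}{f_o}+\kappa^{1/\tau-2}\|\varphi\|_1\|\varphi'\|_1\Big),\label{d1}\\
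\|\theta_j'\|_2^2\le C|I|^2\|\varphi'\|_1\|\varphi''\|_1,\qquad\|\theta_j\|_-^2\le C|I|^2\|\varphi\|_1^2 .\label{d2}
\end{gather}
The constant $C$ does not depend on $\varphi$, $I$, $\kappa$ or $\mathbf u$.
\end{lem}

\noindent{\bf Proof.} We have $\Delta_0=0$ and $\Delta_{q-q'}\le\Delta_q+\Delta_{q'}$. So the integers with $\Delta_q\le\kappa$ are at least $(c/2\kappa)^{1/\tau}$ apart, and at most $CT\kappa^{1/\tau}$ of them lie in $(0,T]$. Since $1/\tau>2$, summation over dyadic levels shows that the sum of their $\Delta_q^{-2}$ is at most $CT\kappa^{1/\tau-2}$. By partial summation, for all $x,y,\kappa>0$,
\begin{equation}\label{small}
\sum_{q\ne0,\ \Delta_q\le\kappa}\frac{\min(x,y/|q|)^2}{\Delta_q^2}\le C\kappa^{1/\tau-2}xy .
\end{equation}
For $\kappa=2\sqrt k$ the sum runs over all $q\neq0$.

Let $c_q$ be the Fourier coefficients of the $d_1$-periodic function $\sum_i\varphi(\cdot+id_1)$. Then $c_0=0$, and $|c_q|\le C|q|^{-r}\|\varphi^{(r)}\|_1$ for $r=0,1,2$. As $\sum_if_o(\cdot+id_1)$ is bounded, the Cauchy--Schwarz inequality gives $\sum_q|c_q|^2\le C\int\varphi^2/f_o$.

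For $j\ge2$, let $\gamma_j$ be the real periodic function with mean zero and coefficients $c_q(1-\bar z_{qj})/\Delta_q^2$. These have modulus at most $|c_q|/\Delta_q$. Separate the terms with $\Delta_q>\kappa$, and apply (\ref{small}) to the others. This bounds the squared $L^2$ norm of $\gamma_j$ over a period by the right hand side of (\ref{d1}). By (\ref{small}) again, the squared norms of $\gamma_j'$ and of the mean zero primitive of $\gamma_j$ are at most $C\|\varphi'\|_1\|\varphi''\|_1$ and $C\|\varphi\|_1^2$.

Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_i\chi(\cdot+i)=1$, and put $\theta_j(e)=\chi(e/d_1)\gamma_j(e)$ for $j\ge2$. These functions satisfy (\ref{d1}) and (\ref{d2}), without the factor $|I|^2$. By the choice of the $\gamma_j$, the function $\varphi_1=\varphi-\sum_{j\ge2}\{\theta_j-\theta_j(\cdot+d_j)\}$ has periodization zero. Define
$$
\theta_1(e)=\sum_{i\ge0}\varphi_1(e+id_1)=-\sum_{i<0}\varphi_1(e+id_1).
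$$
Then $\theta_1-\theta_1(\cdot+d_1)=\varphi_1$, and both terms vanish outside $I$. Within distance one of $I$, the sum has $O(|I|)$ terms. Since $\|\varphi'\|_2^2\le\|\varphi'\|_1\|\varphi''\|_1$ and $\|\varphi\|_-\le C\|\varphi\|_1$, (\ref{d2}) follows for $j=1$. By (A1),
$$
\frac1{f_o(e)}+\frac1{f_o(e-d_1)}\le\frac{C\exp(-|i|/C)}{f_o(e+id_1)}
$$
if $e\ge0$ and $i\ge0$, and also if $e<0$ and $i<0$. Use the first expression of $\theta_1$ for $e\ge0$ and the second for $e<0$. Minkowski's inequality then bounds the left hand side of (\ref{d1}), for $j=1$, by $C\int\varphi_1^2/f_o$. This has the required size. \hfill$\Box$

\medskip
A function $W(z,u)$ with bounded support is called a \emph{flow with source} $\varphi$ if
$$
\int W(z,u)\,d\nu(u)=0,\qquad\int W(e+u,u)\,d\nu(u)=\varphi(e)\qquad\text{for all }z,e .
$$
Its energy is $\mathcal E(W)=\iint W(e+u,u)^2f_o(e)^{-1}\,de\,d\nu(u)$.

\begin{lem}\label{flow}
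In the setting of Lemma \ref{dec}, there is a flow with source $\varphi$ that vanishes unless $z-u\in I$. Its energy obeys the bound (\ref{d1}), and $\int\|\partial_zW(\cdot,u)\|_2^2d\nu(u)$ and $\int\|W(\cdot,u)\|_-^2d\nu(u)$ obey the bounds (\ref{d2}). Moreover, $G$ is bounded on compact sets.
\end{lem}

\noindent{\bf Proof.} For $\mathbf u\in\mathcal U$, put $W_j(z;\mathbf u)=-\theta_j(z-u_0)$ for $j\ge1$, and $W_0=-\sum_{j\ge1}W_j$. Then $\sum_{j\ge0}W_j(z;\mathbf u)=0$ and $\sum_{j\ge0}W_j(e+u_j;\mathbf u)=\varphi(e)$. With $\mathbf U=(U_0,\dots,U_k)$, the function
$$
W(z,u)=\frac1{\prob(\mathbf U\in\mathcal U)}\sum_{j=0}^k\E\big[1_{\mathcal U}(\mathbf U)W_j(z;\mathbf U)\,\big|\,U_j=u\big]
$$
is therefore a flow with source $\varphi$. The bounds follow from Jensen's inequality.

For the last assertion, take $\varphi=f_oK_b-\chi\int f_oK_b$, where $\chi$ is a smooth compactly supported density. Then $\mathcal E(W)\le C/b$, uniformly for $t$ in a compact set. The two flow equations give
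$$
\int\varphi a_l=\iint W(e+u,u)\{a_l(e)-Qa_l(e+u)\}\,de\,d\nu(u)\le\mathcal E(W)^{1/2}\langle a_l,(1-P)a_l\rangle^{1/2}.
$$
Multiply by $b$ and let $b\to0$, using (\ref{al}) and $\|a_l\|_1=O(1)$. We get $\sigma_l^2\le C\sigma_l$, with $C$ independent of $l$. \hfill$\Box$

\medskip
In the last two lemmas the data come from any $(f,\Lambda)\in\mathcal N_n$, and all bounds are uniform over $\mathcal N_n$. We write $x\lesssim y$ for $|x|\le C(\log n)^Cy$. Note that $\eta\lesssim\delta^{\beta+3/2}$. By (A3) and (A4), for some $c'>0$ and large $n$,
\begin{equation}\label{rates}
n\delta^{4\beta+2}b^{-2}+n\delta^{4\beta}+\eta/b\le n^{-c'} .
\end{equation}
Indeed, the lower bound on $\rho$ says that $\delta^{2\beta+1}$ is polynomially smaller than $n^{-1/2-1/(2\beta+1)}$. This handles the first two terms. The third is small because $\rho>1/4>1/(2\beta+1)$.

\begin{lem}\label{pilot}
Assume {\rm(A1)--(A5)}, and let $h=F^{-1}\circ\wt F-\id$. On $\Omega$,
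$$
\sup_{I_n}|h^{(i)}|\lesssim\delta^{\beta+1-i}\quad(i=0,1,2),\qquad\sup_x|\wt m(x)-m(x)|\lesssim\delta^{\beta+1}.
$$
Also, $I_n$ eventually contains any given compact set, and $\wt f\to f_o$ uniformly on that set.
\end{lem}

\noindent{\bf Proof.} By (\ref{class}), the functions $F^{-1}$ and $\wt F^{-1}$ and their first $\beta+1$ derivatives are $\lesssim1$ at distance at least $1/(8\log n)$ from $0$ and $1$. Let $\bar h=\wt F^{-1}\circ F-\id$ and $I=F^{-1}[\frac1{4\log n},1-\frac1{4\log n}]$. Then $|I|\lesssim1$. Since $F\to F_o$ uniformly, $I$ eventually contains any given compact set. On $\Omega$, for $e\in I$ and every $x$,
$$
\wt\Lambda\circ\Lambda^{-1}(e+m(x))-\wt m(x)-e-\bar h(e)\lesssim\eta .
$$
Subtract two such relations in which $\wt\Lambda\circ\Lambda^{-1}$ has the same argument. With $d=m(x')-m(x)$, this gives
\begin{equation}\label{diff}
\bar h(e)-\bar h(e-d)-\{(\wt m-m)(x')-(\wt m-m)(x)\}\lesssim\eta\qquad(e,\ e-d\in I).
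\end{equation}
Choose points $x_0,\dots,x_k$ with $(m(x_j))_j\in\mathcal U$. For $\varphi$ as in Lemma \ref{dec}, (\ref{diff}) and $\int\theta_j'=0$ imply
$$
\int\varphi\bar h'=-\sum_j\int\theta_j'(e)\{\bar h(e)-\bar h(e-d_j)\}\,de\lesssim\eta\,(\|\varphi'\|_1\|\varphi''\|_1)^{1/2}.
$$
Let $\xi$ be a smooth compactly supported kernel of order $\beta+1$ and bandwidth $\delta$, centered at a point $e_0$ with $1/\log n\le F(e_0)\le1-1/\log n$. Take $\varphi=\Pi_F\xi$, which is supported in $I$ for large $n$. As $F$ and $\wt F$ have the same trimmed means, (\ref{Pi}) applies to $\bar h$. It gives
$$\bar h(e_0)\lesssim\delta^{\beta+1}+\eta\delta^{-1/2}\lesssim\delta^{\beta+1}.$$
Since $h(e)=-\bar h(e+h(e))$, the case $i=0$ follows. The cases $i=1,2$ follow by interpolation with $h^{(\beta+1)}\lesssim1$. Taking $x=x_*$ and $e=0$ in (\ref{diff}) bounds $\wt m-m$. The remaining claims follow from $\wt F=F\circ(\id+h)$. \hfill$\Box$

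\begin{lem}\label{risk}
Assume {\rm(A1)--(A5)}. Uniformly over $\mathcal N_n$,
\begin{enumerate}
\item[(a)] $\sqrt{nb}\,\{\E\wh f(t)-f_b(t)\}\to0$;
\item[(b)] $nb\,\E\{\wh f(t)-f_b(t)\}^2\le\E(b\wh J1_\Omega)+o(1)$;
\item[(c)] $\E\{(b\wh J-\sigma^2)_+1_\Omega\}\to0$.
\end{enumerate}
For large $n$, the left hand sides of {\rm(a)} and {\rm(b)} are bounded uniformly for $t$ in a compact set.
\end{lem}

\noindent{\bf Proof.} The inequality $\wh J\le J(0)$ shows that $|\wh f(t)|$ is always bounded by a power of $n$. So $\Omega^c$ is negligible. We work on $\Omega$, conditionally on the preliminary fit. In the first two steps we also condition on $X_1,\dots,X_N$, which fixes the $V_i$. The residuals are then independent, with distribution functions
$$
H_i(e)=F\big(\Lambda\circ\wt\Lambda^{-1}(e+\wt m_i)-m(X_i)\big),\qquad\|H_i-\wt F\|_\infty\le\eta .
$$

\emph{Step 1: bias.} Let $\lambda=\Lambda\circ\wt\Lambda^{-1}-\id$. Expand $F^{-1}(H_i(e))$ around $\wt F(e)$, and use $\wt f=f(\id+h)(1+h')$ and Lemma \ref{pilot}. On $I_n$ we get
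$$
\frac{H_i-\wt F}{\wt f}(e)-\big\{\lambda(e+\wt m_i)+\wt m_i-m(X_i)-h(e)\big\}\lesssim\eta\delta^\beta .
$$
Now $\int\xi_i\,dH_i=-\int V_i'(H_i-\wt F)/\wt f$. In the sum over $i$, the terms in $\lambda$ cancel by (\ref{balance}). The constants $\wt m_i-m(X_i)$ disappear because $\int V_i'=0$. Hence
\begin{equation}\label{mean}
\frac1N\sum_i\int\xi_i\,dH_i+\int\overline Vh'\lesssim\eta\delta^\beta\Big(\frac1N\sum_i\|V_i'\|_2^2\Big)^{1/2}.
\end{equation}
Lemma \ref{pilot} also gives $\wt f-f-(fh)'\lesssim\delta^{2\beta}$, $\wt f-f\lesssim\delta^\beta$ and $\wt f'-f'\lesssim\delta^{\beta-1}$ on $I_n$. Therefore $\wt f-f-(\wt fh)'\lesssim\delta^{2\beta}$. By (\ref{Pi}) for $\wt F$, we have $\int K_b(\wt fh)'=\int\wt\varphi h'$, and so
$$
\int K_b\wt f-f_b(t)-\int\wt\varphi h'\lesssim\delta^{2\beta}.
$$
Combine this with (\ref{mean}) and with $\int(\overline V-\wt\varphi)h'\lesssim\delta^\beta\|\overline V-\wt\varphi\|_2$. The conditional bias $\mathcal B$ satisfies
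$$
n\mathcal B^2\lesssim\big(n\eta^2\delta^{2\beta}\ell_n^2b^{-2}+\ell_n^{-2}\big)\wh J+n\delta^{4\beta}.
$$
By (\ref{rates}), $n\mathcal B^2=o(1)(\wh J+1)$.

\smallskip\emph{Step 2: variance.} Integration by parts gives
$$
\int\xi_i^2\,dH_i-\int\xi_i^2\wt f=-2\int\xi_i\xi_i'(H_i-\wt F)\lesssim\eta\Big(\int\xi_i^2\wt f\Big)^{1/2}\|V_i'\|_2 .
$$
The average of the last expression over $i$ is at most $\eta\ell_nb^{-1}\wh J$. So the conditional variance is at most $(1+o(1))\wh J/n$. Parts (a) and (b) will therefore follow from (c).

\smallskip\emph{Step 3: a flow of nearly minimal energy.} Fix $l\ge0$, and let
$$W_1(z,u)=f_o(z-u)\{a_l(z-u)-Qa_l(z)\}.$$
This is a flow with source $f_o(K_b-P^lK_b)$ and energy $\langle a_l,(1-P)a_l\rangle$. Thus $\limsup b\,\mathcal E(W_1)\le\sigma^2$. By (\ref{shift}), uniformly in $u$, the quantities $\|W_1(\cdot,u)\|_1$, $b\|W_1(\cdot,u)\|_2^2$ and $b^3\|\partial_zW_1(\cdot,u)\|_2^2$ are at most $C_l$.

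The part of $\wt\varphi$ that $W_1$ does not supply is
$$
\varphi=f_oP^lK_b+K_b(\wt f-f_o)+\varphi_0,\qquad\varphi_0=\wt\varphi-K_b\wt f .
$$
It has integral zero. The derivative $\varphi_0'$ equals $-K_b\wt f'$ plus a combination of the $w_j(\wt F)\wt f$ with bounded coefficients. So $\varphi_0$ is bounded, has bounded support, and $\|\varphi_0'\|_1+b\|\varphi_0''\|_1\le C$. The operator $P$ is a contraction of $L^1(f_o)$, and by (\ref{shift}) we have $\|(f_oP^lK_b)'-f_oP^l(K_b')\|_1\le C_l$. With Lemmas \ref{op}(iii) and \ref{pilot}, we obtain for large $n$
$$
b\int\frac{\varphi^2}{f_o}\le Cp_{2l}(t)+o(1),\qquad\|\varphi\|_1+b\|\varphi'\|_1\le C,\qquad b^2\|\varphi''\|_1\le C_l ,
$$
where $C$ does not depend on $l$. Let $W_2$ be the flow of Lemma \ref{flow} with source $\varphi$. Then
\begin{equation}\label{left}
b\,\mathcal E(W_2)\le C\{\kappa^{-2}p_{2l}(t)+\kappa^{1/\tau-2}\}+o(1).
\end{equation}
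The flow $W=W_1+W_2$ has source $\wt\varphi$, and its support lies in a compact set that depends only on $l$. The $\nu$-means of $\|W\|_-^2$, $b\|W\|_2^2$ and $b^3\|\partial_zW\|_2^2$ are at most $C_l$.

\smallskip\emph{Step 4: a competitor in the minimization of $J$.} The covariates are random again, and $U_i=m(X_i)$. Put
$$
\overline W(z)=\frac1N\sum_iW(z,U_i),\qquad V_i^\circ(e)=W(e+\wt m_i,U_i)-\overline W(e+\wt m_i).
$$
These functions satisfy (\ref{balance}), and for large $n$ they vanish outside $I_n$. Hence $\wh J\le J(V^\circ)$. It does not matter for this inequality that $V^\circ$ depends on unknown quantities.

By the flow equations, $\overline W$ and $N^{-1}\sum_iW(\cdot+U_i,U_i)-\wt\varphi$ are averages of centered i.i.d.\ functions. Their expected squared $L^2$ norms are $O(1/(nb))$. Changing the shift from $U_i$ to $\wt m_i$ costs at most $|\wt m_i-U_i|\,\|\partial_zW(\cdot,U_i)\|_2$. Therefore
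$$
\E\|\overline{V^\circ}-\wt\varphi\|_2^2\lesssim\frac1{nb}+\frac{\delta^{2\beta+2}}{b^3},\qquad\frac1N\sum_i\E\|V_i^{\circ\prime}\|_2^2\le\frac{C_l}{b^3}.
$$
By (\ref{rates}), both penalty terms of $J(V^\circ)$ have expectation $o(1/b)$.

For the first term of $J$, let $V$ be supported in a fixed compact set. One primitive of $V'/\wt f$ is $V/\wt f+\int_{-\infty}^{\,\cdot}V\wt f'/\wt f^2$. The second summand has $L^2(\wt f)$ norm at most $C_l\|V\|_-$. Indeed, its inner product with a unit vector $\phi$ is the integral of $V$ against $(\wt f'/\wt f^2)(e)\int_e^\infty\phi\wt f$. This function and its derivative are bounded in $L^2$ on compact sets. Since centering reduces the norm, the corresponding $\xi$ satisfies
$$
\Big(\int\xi^2\wt f\Big)^{1/2}\le\Big(\int\frac{V^2}{\wt f}\Big)^{1/2}+C_l\|V\|_- .
$$
Apply this to each $V_i^\circ$, and use Lemma \ref{pilot} to replace $\wt f$ by $f_o$ and $\wt m_i$ by $U_i$. We obtain
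$$
(b\wh J)^{1/2}\le(1+o(1))(E_1^{1/2}+E_2^{1/2})+E_3,\qquad E_j=\frac bN\sum_i\int\frac{W_j(e+U_i,U_i)^2}{f_o(e)}\,de\quad(j=1,2),
$$
where $\E E_3^2\to0$. The variable $E_1$ is an average of $N$ i.i.d.\ terms bounded by $C_l$, with mean at most $\sigma^2+o(1)$. The mean of $E_2$ is bounded by (\ref{left}). As $G(t)<\infty$, we have $p_{2l}(t)\to0$. Letting $n\to\infty$, then $l\to\infty$, and then $\kappa\to0$ proves (c).

With $l=0$ and $\kappa=1$, all the bounds above are uniform for $t$ in a compact set. This gives the last assertion. \hfill$\Box$

\end{document}
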